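# Exact Consistency Guarantees for Local Stability Under Non-Smooth Fine-Tuning Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Models fine-tuned from one checkpoint can be equally accurate and still disagree on an input. Hamman et al. (2025) assess this risk with a *local stability* score, computed from one model at $k$ nearby points. For smooth models, they show that the score exceeds the target prediction by more than $\epsilon$ with probability at most $\exp(-k\epsilon^2/32)$. We remove every smoothness condition on the fine-tuned models and determine the exact worst-case failure probability for each $k$. If a model's average local excess over the target prediction is at most $\beta<\epsilon$, this probability is an explicit maximum of binomial tails, and it is at most $(\beta/\epsilon)^{k/2}$. At a fixed ratio $\beta/\epsilon$, the sample size for confidence $1-\delta$ thus falls from order $\epsilon^{-2}\log(1/\delta)$ to order $\log(1/\delta)$, which is optimal. The gain comes from the score's variability penalty and disappears under any smaller penalty weight. We also show that, under the original smoothness assumption, the guarantee holds with probability one, and we find its optimal margin.

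## 1 Introduction

When a large language model is fine-tuned on a small table, its prediction for an individual can depend on the random seed. Detecting this *fine-tuning multiplicity* by retraining is expensive. Hamman et al. (2025) instead query one model near the input and subtract its local variability from its local mean confidence.

Their guarantee for this score leaves two gaps. It requires bounded Hessians, although their experiments show fine-tuned models changing abruptly. Also, at their sample size $k=30$ and a margin of $0.1$, it bounds the failure probability only by $0.99$. We therefore ask: *exactly how reliable is local stability when samples are few and the model may be arbitrarily rough?*

We make three contributions.

- **The optimal guarantee for smooth models.** Under the original assumption, the failure probability is zero at half the original margin. We find the smallest such margin (Theorem 1).
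- **The exact guarantee without smoothness.** Our main result gives the worst-case failure probability at every sample size under a single first-moment condition (Theorem 2). Propositions 1 and 2 apply to the original setting with all conditions on derivatives of the fine-tuned models deleted.
- **A critical penalty weight.** A sample size independent of the margin is possible if and only if the variability penalty has weight at least one. At weight one, the error exponent is within a factor of two of the best possible for any score that preserves constants (Proposition 3).

***Related Works:*** Scores that combine local mean and variability were used for robust counterfactuals by Dutta et al. (2022). The formula studied here appears in Hamman et al. (2023), as a relaxation of a score for which they prove a guarantee over Lipschitz models. Xu & Wu (2024) extend that guarantee to more general model changes and sampling laws. Banerjee et al. (2026) analyze a related score for ensembles under stability and local Lipschitz conditions. All three guarantees need regularity of the trained models. The closest result to ours is Theorem 1 of Hamman et al. (2025), recalled below.

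Our exact bound uses the theorem of Vlassis & Thomas (2026), which proves a conjecture of Gaffke (2005). Fu et al. (2026) already used it to obtain sharp tail bounds, and Ling (2026) proved Samuels' conjecture on extremal tails. Those results concern ordinary sums. Our score is a sum truncated at a level that the model itself chooses. For bounded summands, Bentkus (2004) gives binomial comparisons up to a constant factor. Comparing weighted exponential sums by locating a mode, as we do in one step, is a method of Bock et al. (1987) and Székely & Bakirov (2003). The main new ingredient is the vertex principle of Lemma 2.

**Preliminaries:** Fix an input $\mathbf x\in\mathbb R^d$ and a class. A model is a measurable function with values in $[0,1]$, giving the probability of that class. Let $\bar f$ be the target model and $F$ a random fine-tuned model. The points $X,X_1,\dots,X_k$ are i.i.d. and independent of $F$. Their law $\nu$ is supported on the closed ball $B$ of radius $\sigma$ around $\mathbf x$. Local stability is
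$$
S=\frac1k\sum_{i=1}^k\big(F(X_i)-|F(X_i)-F(\mathbf x)|\big)
=F(\mathbf x)-\frac2k\sum_{i=1}^k\big(F(\mathbf x)-F(X_i)\big)_+ . \tag{1}
$$
A score *fails* at margin $\epsilon$ if it exceeds $\bar f(\mathbf x)+\epsilon$.

## 2 Multiplicity in Smooth Model Classes

**Assumption 1** (Hamman et al., 2025).

1. $\mathbb E F=\bar f$ pointwise.
2. $\mathbb E[\,|F(X)-\bar f(X)|\mid F]\le\alpha$ and $\mathbb E[\,\|\nabla(F-\bar f)(X)\|\mid F]\le t$.
3. $F$ and $\bar f$ are twice differentiable, with Hessians of norm at most $L$.

Under this assumption, Hamman et al. prove that
$$
\Pr\big(\bar f(\mathbf x)\ge S-\epsilon\big)\ge1-e^{-k\epsilon^2/32}
\quad\text{for }\epsilon>2(\alpha+t\sigma)+\mathcal O(L\sigma^2). \tag{2}
$$

**Theorem 1** (Almost Sure Guarantee). *Let Assumption 1 hold on $B$, with $L>0$. Put*
$$
\epsilon_0=\begin{cases}\alpha+t\sigma+L\sigma^2&\text{for arbitrary }\nu,\\[2pt]
\alpha+L\sigma^2-\dfrac{(2L\sigma-t)_+^2}{8L}&\text{if }\mathbb EX=\mathbf x.\end{cases}
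$$
*Then $|F(\mathbf x)-\bar f(\mathbf x)|\le\epsilon_0$ almost surely, and $\Pr(\bar f(\mathbf x)\ge S-\epsilon_0)=1$ for every $k$. In either case, if $\epsilon_0\le1/6$, no smaller margin gives probability one for all admissible sampling laws and model classes on $B$.*

The proof is in Appendix A. The theorem shows that Assumption 1 already certifies the raw confidence $F(\mathbf x)$. To explain why sampling helps, we must allow rougher models.

## 3 An Exact Guarantee Without Smoothness

### 3.1 The Measure: Weighted Local Stability

We attach a weight to the penalty in order to isolate its effect.

**Definition 1** (Weighted Local Stability). For $\lambda\ge0$, let
$$
S^\lambda=\frac1k\sum_{i=1}^k\big(F(X_i)-\lambda|F(X_i)-F(\mathbf x)|\big).
$$

Thus $S^1=S$, and $S^0$ is the local mean.

### 3.2 Guarantees on Consistency

**Assumption 2** (Bounded Local Excess). Almost surely, $\mathbb E[(F(X)-\bar f(\mathbf x))_+\mid F]\le\beta$.

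This allows biased and discontinuous models. If $\nu$ has no atoms, it places no restriction on $F(\mathbf x)$, so raw confidence can fail with probability one.

For $\lambda\ge1$ and $0<r<1$, put $u_j=1-(1+\lambda)j/k$ and define
$$
\Psi_{k,\lambda}(r)=\max_{j\in\mathbb Z,\ 0\le j<k/(1+\lambda)}\ \Pr\big(\mathrm{Bin}(k,\,ru_j)\ge k-j\big). \tag{3}
$$

**Theorem 2** (Exact Probabilistic Guarantee). *Let $k\ge1$, $\lambda\ge1$, $0<\beta<\epsilon$ and $r=\beta/\epsilon$.*

*(a) Under Assumption 2, for every sampling law,*
$$
\Pr\big(\bar f(\mathbf x)\ge S^\lambda-\epsilon\big)\ \ge\ 1-\Psi_{k,\lambda}(r)\ \ge\ 1-r^{k\lambda/(1+\lambda)}.
$$
*In particular, $\Pr(\bar f(\mathbf x)\ge S-\epsilon)\ge1-(\beta/\epsilon)^{k/2}$.*

*(b) Let $\nu$ be any sampling law without atoms, and let $j$ attain the maximum in (3). For every $\epsilon<u_j/2$, the supremum of the failure probability under Assumption 2 equals $\Psi_{k,\lambda}(r)$. Even if $\mathbb EF=\bar f$ is also required, no smaller function of $(k,\lambda,r)$ is a valid bound.*

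The next two results use only the following part of Assumption 1:
$$
\mathbb E[\,|F(X)-\bar f(X)|\mid F]\le\alpha,\qquad \|\nabla^2\bar f\|\le L\ \text{ on }\mathbb R^d. \tag{4}
$$
Both cover uniform sampling and isotropic Gaussian sampling truncated to $B$.

**Proposition 1** (Size of the Local Excess). *If (4) holds and $\nu$ is rotation invariant about $\mathbf x$, then Assumption 2 holds with*
$$
\beta=\alpha+\frac{L\sigma^2}2+\frac\sigma2\sqrt{\frac Ld}\ \le\ \alpha+L\sigma^2+\frac1{8d}.
$$

The last term is small in embedding spaces. It can be removed at the price of a smaller exponent, which is still independent of $\epsilon$.

**Proposition 2** (Any Dimension). *If (4) holds and $\nu$ is symmetric about $\mathbf x$, then*
$$
\Pr\big(\bar f(\mathbf x)\ge S-\epsilon\big)\ge1-e^{-k/8}\quad\text{for all }\epsilon\ge2\alpha+L\sigma^2.
$$

**Reading the Guarantee.** By Theorem 2, any $k\ge2\log(1/\delta)/\log(\epsilon/\beta)$ gives confidence $1-\delta$. The reason is that $S$ behaves like a median. To fail, the model must overshoot at $\mathbf x$, say by $a>\epsilon$. The sampled overshoots, each capped at $a$, must then average more than $(a+\epsilon)/2$. A few large spikes cannot achieve this.

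If the class is unbiased, the guarantee also controls a retrained copy $F'$. Whenever $\bar f(\mathbf x)\ge S-\epsilon$, the $[0,1]$-valued variable $1-F'(\mathbf x)$ has mean at most $1-S+\epsilon$. The prediction variance is then at most $1-S+\epsilon$. By Markov's inequality, a retrained model has $F'(\mathbf x)\le1/2$ with probability at most $2(1-S+\epsilon)$.

**Role of the Penalty.** Call a function of the $k+1$ queries and their answers *constant-preserving* if it returns $c$ whenever all answers equal $c$. Every $S^\lambda$ has this property.

**Proposition 3** (Limits of Other Scores). *Let $\nu$ have no atoms, and let $0<\beta<\epsilon<1/2$ and $r=\beta/\epsilon$. Consider worst-case failure probabilities under Assumption 2.*

*(a) For $0\le\lambda<1$ and every $k\le(1-\lambda)/(4\epsilon)$, that of $S^\lambda$ is at least $1-e^{-r(1-\lambda)/2}$.*

*(b) That of any constant-preserving score is at least $r^k$. The score $S^\lambda$ attains this value when $\lambda\ge\max\{1,k-1\}$.*

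At fixed $r$ and sufficiently high confidence, every weight below one therefore needs $\Omega(1/\epsilon)$ samples. The weight chosen by Hamman et al. is the smallest that avoids this cost. Theorem 2 is proved in Appendix B and the propositions in Appendix C.

## 4 Numerical Comparison

The table evaluates the bounds on failure probability at $\epsilon=0.1$, $\beta=0.05$ and $\lambda=1$. For (2), we grant that its hypotheses hold at this margin.

| $k$ | Bound (2) | $r^{k/2}$ | Exact value $\Psi_{k,1}(r)$ | Lower limit $r^k$ |
|---|---|---|---|---|
| 5 | $0.998$ | $0.18$ | $0.031$ | $0.031$ |
| 10 | $0.997$ | $0.031$ | $1.7\times10^{-3}$ | $9.8\times10^{-4}$ |
| 30 | $0.991$ | $3.1\times10^{-5}$ | $2.4\times10^{-8}$ | $9.3\times10^{-10}$ |

**Discussion.** For 95% confidence, (2) asks for more than 9,500 samples. Theorem 2 shows that five are necessary and sufficient. The small sample sizes used in practice are thus adequate even for discontinuous models, provided their local excess is small.

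**Limitations.** Like $\alpha$, $t$ and $L$, the parameter $\beta$ describes the model class and cannot be read off a single model. The guarantee is one-sided, so a low score certifies nothing. The exact value is a worst case, and particular model classes may do better. We report no new experiments.

## References

Banerjee, S., Marrinan, T., and Sarwate, A. D. Measuring consistency via ensemble margin and local prediction variability: Auditing decision systems in the presence of predictive multiplicity. arXiv:2609.01397, 2026.

Bentkus, V. On Hoeffding's inequalities. *Annals of Probability*, 32, 2004.

Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. Inequalities for linear combinations of gamma random variables. *Canadian Journal of Statistics*, 15, 1987.

Dutta, S., Long, J., Mishra, S., Tilli, C., and Magazzeni, D. Robust counterfactual explanations for tree-based ensembles. *ICML*, 2022.

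Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., and Zhou, Z. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

Gaffke, N. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14, 2005.

Hamman, F., Noorani, E., Mishra, S., Magazzeni, D., and Dutta, S. Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*, 2023.

Hamman, F., Dissanayake, P., Mishra, S., Lecue, F., and Dutta, S. Quantifying prediction consistency under fine-tuning multiplicity in tabular LLMs. *ICML*, 2025. arXiv:2407.04173.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Ling, Z. On Samuels' conjecture. arXiv:2608.18392, 2026.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

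Székely, G. J. and Bakirov, N. K. Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*, 126, 2003.

Vlassis, N. and Thomas, P. S. An exact distribution-free test for means of nonnegative random variables. arXiv preprint, 2026.

Xu, A. and Wu, T. Generally-occurring model change for robust counterfactual explanations. arXiv:2407.11426, 2024.

## Appendix A. Proof of the Almost Sure Guarantee

**Upper bound.** Condition on $F$. Put $g=F-\bar f$ and $\gamma(s)=g(\mathbf x+s(X-\mathbf x))$, so that $|\gamma''|\le2L\sigma^2$. For $\theta\in[0,1]$, integration by parts gives
$$
\gamma(0)=\gamma(1)-\theta\gamma'(1)-(1-\theta)\gamma'(0)+\int_0^1(s-1+\theta)\gamma''(s)\,ds .
$$
Take expectations over $X$. The term containing $\gamma'(0)$ vanishes if $\theta=1$ or if $\mathbb EX=\mathbf x$. In either case,
$$
|g(\mathbf x)|\le\alpha+\theta t\sigma+L\sigma^2\big(\theta^2+(1-\theta)^2\big).
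$$
Choose $\theta=1$ for arbitrary $\nu$, and $\theta=(\frac12-\frac t{4L\sigma})_+$ in the centered case. This gives $|g(\mathbf x)|\le\epsilon_0$. Finally, $S\le F(\mathbf x)$ by (1).

**Optimality.** Work along one coordinate $s\in[-\sigma,\sigma]$, with $\mathbf x=0$. For arbitrary sampling, take $X=\sigma$ and $g(s)=\alpha+t(\sigma-s)+L(\sigma-s)^2$.

For centered sampling, take $X$ uniform on $\{\pm\sigma\}$ and $\theta$ as above. Let $g$ be even and $C^1$, with $g(\sigma)=\alpha$, with $g''=-2L$ on $(0,(1-\theta)\sigma)$, and with $g''=2L$ on $((1-\theta)\sigma,\sigma)$. Then $|g'(\sigma)|=\min\{t,2L\sigma\}$ and $g(0)=\alpha+L\sigma^2(1-2\theta^2)$.

In both cases $g(0)=\epsilon_0$ and $0\le g\le4\epsilon_0$. Let
$$
F(s)=\tfrac12+\epsilon_0s/\sigma\pm g(s)/2,
$$
with the plus sign chosen with probability $\eta$, and let $\bar f=\mathbb EF$. These functions take values in $[0,1]$. Since $F-\bar f$ is $(1-\eta)g$ or $-\eta g$, the bounds in Assumption 1 hold.

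With positive probability the sign is plus and every $X_i$ equals $\sigma$. Then $F(X_i)\ge F(0)$, so $S=F(0)=\bar f(0)+(1-\eta)\epsilon_0$. Now let $\eta\to0$.

To make $g$ twice differentiable, smooth each jump of $g''$ symmetrically over a short interval and keep $g(\sigma)=\alpha$. This preserves $g'(\pm\sigma)$ and changes $g(0)$ arbitrarily little. ∎

## Appendix B. Proof of the Exact Guarantee

Write $\rho=1+\lambda\ge2$ and $\Psi=\Psi_{k,\lambda}(r)$. Let $E_0,\dots,E_k,E,E'$ be independent standard exponential variables, and put $D_i=E_i/\sum_{l=0}^kE_l$. Then $(D_0,\dots,D_k)$ has the Dirichlet$(1,\dots,1)$ law.

**Lemma 1** (Vlassis & Thomas, 2026; see also Ming et al., 2026, Section 2.1). *For $y\in[0,\infty)^k$, let $G(y)=\Pr(\sum_{i=1}^ky_iD_i\le1)$. If $Y_1,\dots,Y_k$ are independent and nonnegative with $\mathbb EY_i\le1$, then $\Pr(G(Y)\le\delta)\le\delta$ for every $\delta\in(0,1)$.*

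For $v\in[0,1]^k$, define
$$
u(v)=1-\frac\rho k\sum_{i=1}^k(1-v_i),\qquad K_r(v)=\Pr\Big(\sum_{i=1}^kv_iD_i\le r\,u(v)\Big).
$$

**Lemma 2** (Vertex Principle). *For $0<r<1$ and $\rho\ge2$, the maximum of $K_r$ over $[0,1]^k$ is attained at a vertex and equals $\Psi$.*

We first deduce the theorem and then prove Lemma 2.

### B.1 Proof of Theorem 2

**The exact bound.** Condition on $F=f$. Put $p=\bar f(\mathbf x)$ and $a=f(\mathbf x)-p$. Since $\lambda\ge1$,
$$
S^\lambda\le f(\mathbf x)-\frac\rho k\sum_i\big(f(\mathbf x)-f(X_i)\big)_+ .
$$
Failure is therefore impossible unless $a>\epsilon$, which we now assume. Let
$$
V_i=\min\{1,(f(X_i)-p)_+/a\}.
$$
These variables are independent, lie in $[0,1]$ and have mean at most $\beta/a$. Also $(f(\mathbf x)-f(X_i))_+\ge a(1-V_i)$, so $S^\lambda-p\le a\,u(V)$. Hence
$$
\text{failure implies }\ u(V)>\epsilon/a. \tag{5}
$$
Put $Y_i=aV_i/\beta$. On failure we have $\beta/a<r\,u(V)$, so $G(Y)\le K_r(V)\le\Psi$ by Lemma 2. By Lemma 1, this event has probability at most $\Psi$. Averaging over $F$ gives the first inequality in (a).

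**The closed form.** Let $0<u<1$ and $b=1-(1-u)/\rho$, so that $b>ru$. By Hoeffding (1963, Theorem 1), the average of $k$ independent $[0,1]$-valued variables with means at most $ru$ reaches $b$ with probability at most $C^k$, where
$$
C=\Big(\frac{ru}b\Big)^b\Big(\frac{1-ru}{1-b}\Big)^{1-b}
=r^{1-1/\rho}\left[r^u\Big(\frac{1-ru}{1-u}\Big)^{1-u}\right]^{1/\rho}\left[\Big(\frac ub\Big)^b\rho^{1-b}\right].
$$
By the weighted AM–GM inequality, the first bracket is at most $ru+(1-ru)=1$. The second is at most $u+\rho(1-b)=1$. Taking $u=u_j$ bounds each term of (3) with $j\ge1$ by $r^{k(1-1/\rho)}$. The term $j=0$ equals $r^k$. This proves (a).

Taking $u=\epsilon/a$ and using (5) also proves the closed-form guarantee directly, without Lemma 1.

**Optimality.** Let $\bar f\equiv1/2$ and $\epsilon/u_j<a\le1/2$. Choose a set $M\ni\mathbf x$ with $\nu(M)=\beta/a$, and let
$$
F=\tfrac12+a\mathbf 1_M. \tag{6}
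$$
Assumption 2 holds. If $J$ samples fall outside $M$, then $S^\lambda-\frac12=a(1-\rho J/k)$, which exceeds $\epsilon$ when $J\le j$. The failure probability is thus at least $\Pr(\mathrm{Bin}(k,\beta/a)\ge k-j)$. This tends to $\Psi$ as $a\downarrow\epsilon/u_j$.

For an unbiased class, use (6) with probability $1/(1+2a)$ and $\frac12-\frac12\mathbf 1_M$ otherwise. Assumption 2 still holds. The lower bound is multiplied by $1/(1+2a)$, which tends to one as $a\downarrow\epsilon/u_j$ and then $\epsilon\to0$ with $r$ fixed. ∎

### B.2 Locating a Mode

Write $\varphi_R$ for the density of $R$. Suppose $R=\sum_lc_lE_l$ is a finite combination of independent standard exponentials, with coefficients of both signs. Then $\varphi_R$ is positive, continuous and log-concave, and it tends to zero at $\pm\infty$. We use two identities:
$$
\varphi_{R+cE}+c\,\varphi'_{R+cE}=\varphi_R\quad(c\ne0),\qquad
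s\,\varphi_R(s)=\sum_lc_l\,\varphi_{R+c_lE}(s). \tag{7}
$$
The first follows by differentiating the convolution, which also shows that $\varphi_{R+cE}$ is $C^1$. The second holds because weighting the law of $E_l$ by $E_l$ gives the law of $E_l+E$.

**Lemma 3.** *Suppose $\mathbb ER<0$, some $c_l$ is positive, and all $c_l\ge-c$, where $c>0$. Then $\varphi'_{R-cE}(0)<0$.*

*Proof.* The coefficients have both signs. Put $\varphi=\varphi_R$ and $\psi(b)=\mathbb E\varphi(-bE)-\varphi(0)$. By (7),
$$
c\,\varphi'_{R-cE}(0)=\psi(-c),\qquad \sum_lc_l\psi(c_l)=-\varphi(0)\,\mathbb ER>0. \tag{8}
$$
Suppose $\psi(-c)\ge0$. Since $\varphi$ vanishes at infinity, it must exceed $\varphi(0)$ somewhere on $(0,\infty)$. By log-concavity there is $s_0>0$ such that $\varphi\ge\varphi(0)$ on $[0,s_0]$ and $\varphi\le\varphi(0)$ elsewhere. Hence $\psi(b)\le0$ for $b\ge0$. For $0<b\le c$,
$$
b\,\psi(-b)=\int_0^\infty(\varphi(s)-\varphi(0))e^{-s/b}\,ds\ \ge\ e^{-s_0(1/b-1/c)}\,c\,\psi(-c)\ \ge\ 0 .
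$$
Every term $c_l\psi(c_l)$ is then nonpositive, contradicting (8). ∎

### B.3 Proof of Lemma 2

If $u(v)\le0$, then $K_r(v)=0$; for $v=0$ this uses $u(0)=1-\rho<0$. At a vertex with $j<k/\rho$ zeros, $\sum_iv_iD_i$ has the Beta$(k-j,j+1)$ law. So $K_r(v)$ equals the $j$th term of (3), and $\Psi$ is the maximum over the vertices.

It remains to show that other points do no better. Put $r_0=k/(k+1)$. Steps 1 and 2 assume $r\le r_0$.

**Step 1: Moving to an edge.** Let $q=r\,u(v)>0$, and suppose $0<v_i\le v_j<1$ for distinct $i,j$. Put $v_0=0$, $c_l=q-v_l$ and $T=\sum_{l=0}^kc_lE_l$. Then $K_r(v)=\Pr(T\ge0)$.

Let $\Delta=\sum_{l=1}^k(1-v_l)>0$. From $r\le r_0$ and $\rho\ge2$ we get $q\le(k-2\Delta)/(k+1)$, that is,
$$
(k+1)(1-q)\ge1+2\Delta. \tag{9}
$$
Thus $\mathbb ET=1+\Delta-(k+1)(1-q)<0$. Since $c_0=q>0$, the coefficients of $T$ have both signs.

Integrating out $E_0$ gives
$$
\Pr(T\ge0)=\mathbb E\min\Big\{1,\exp\Big(q^{-1}\sum_{l\ge1}c_lE_l\Big)\Big\}.
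$$
Differentiating under the expectation and weighting by $E_l$, as in (7), shows that the derivative in $c_l$ is $\varphi_{T+c_lE}(0)$ for $l\ge1$.

Now lower $v_i$ and raise $v_j$ at unit speed. This keeps $q$ and $\Delta$ fixed. With $U=T+c_iE+c_jE'$, the derivative of $K_r$ along this path is, by (7),
$$
\varphi_{T+c_iE}(0)-\varphi_{T+c_jE'}(0)=(c_j-c_i)\,\varphi_U'(0). \tag{10}
$$
By (9),
$$
\mathbb EU+(1-q)=1+\Delta+(1-v_i)+(1-v_j)-(k+2)(1-q)\le1+2\Delta-(k+2)(1-q)<0 .
$$
Let $-c$ be the least coefficient of $U$, so $0<c\le1-q$. Removing that term leaves a sum with mean $\mathbb EU+c<0$ and with a positive coefficient. So $\varphi_U$ is $C^1$, and Lemma 3 gives $\varphi'_U(0)<0$.

Since $c_j\le c_i$, the derivative (10) is nonnegative all along the path. Continue until $v_i=0$ or $v_j=1$, and repeat. Without decreasing $K_r$, we reach a point with at most one coordinate in $(0,1)$.

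**Step 2: Moving to a vertex.** Consider an edge with $m$ ones, $n-1$ zeros and one free coordinate $s$, where $m+n=k$ and $n\ge1$. Put
$$
\mu=\rho r/k,\qquad q_0=r-n\mu,\qquad q=q_0+\mu s .
$$
On this edge, $K_r$ is $\kappa(s)=\Pr(A+sZ\le q)$. Here $A$ is the total Dirichlet weight of the ones, and $Z$ is the weight of the free coordinate.

If $q_0\le0$, then $A-q_0>0$ almost surely. The event $\{A-q_0\le s(\mu-Z)\}$ grows with $s$, so $\kappa$ is nondecreasing.

Suppose $q_0>0$. Then $n<k/2$, so $m\ge2$, and
$$
q_0\le\frac{m-n}{k+1}\le\frac{m-1}{k+1}. \tag{11}
$$
The function $\kappa$ is continuous on $[0,1]$. We show that each critical point in $(0,1)$ is a strict local minimum.

The variables $A\sim\mathrm{Beta}(m,n+1)$ and $\tau=Z/(1-A)\sim\mathrm{Beta}(1,n)$ are independent. Let $H$ be the distribution function of $A$. Its density $h(w)\propto w_+^{m-1}(1-w)^n$ is Lipschitz on $(-\infty,1]$. For $0\le s<1$, define
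$$
w=\frac{q-s\tau}{1-s\tau},\qquad z=(1-w)\tau=\frac{(1-q)\tau}{1-s\tau}.
$$
Then $\kappa(s)=\mathbb EH(w)$, and direct calculation gives
$$
w=q-sz=q_0-s(z-\mu),\qquad \partial_sw=\frac{\mu-z}{1-s\tau},\qquad \partial_s^2w=\frac{2\tau(\mu-z)}{(1-s\tau)^2}.
$$

Put $N=\mathbb E[h(w)/(1-s\tau)]>0$. Let $\langle\cdot\rangle$ denote expectation after weighting the law of $\tau$ by $h(w)/(N(1-s\tau))$. Under this law $w>0$. We may differentiate $\kappa$ twice under the expectation, since $h$ is Lipschitz and $w\ne0$ almost surely. Using
$$
\frac1{1-s\tau}=\frac{1-w}{1-q},\qquad (1-w)\frac{h'(w)}{h(w)}=\frac{m-1}w-(k-1),
$$
we obtain
$$
\kappa'=N(\mu-\langle z\rangle),\qquad
\kappa''=\frac N{1-q}\Big\langle\Big(\frac{m-1}w-(k-1)\Big)(z-\mu)^2-2z(z-\mu)\Big\rangle. \tag{12}
$$
At a critical point $s\in(0,1)$ we have $\langle z\rangle=\mu$. With $\omega=\langle(z-\mu)^2\rangle>0$, this gives
$$
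\frac{1-q}N\,\kappa''=(m-1)\Big\langle\frac{(z-\mu)^2}w\Big\rangle-(k+1)\,\omega. \tag{13}
$$

Changing variables from $\tau$ to $z$ shows that, under $\langle\cdot\rangle$, the density of $z$ is proportional to
$$
(q-sz)^{m-1}\big(1-q-(1-s)z\big)^{n-1},\qquad 0<z<\min\Big\{\frac qs,\frac{1-q}{1-s}\Big\}.
$$
This density is nonincreasing. By Khinchine's representation, $z$ is therefore distributed as the product of a uniform variable on $[0,1]$ and an independent bounded $\xi\ge0$. Hence $\langle z^l\rangle=\mathbb E\xi^l/(l+1)$, and
$$
\langle(z-\mu)^3\rangle=\tfrac14\,\mathbb E\big[\xi(\xi-\mathbb E\xi)^2\big]\ge0 .
$$
It follows that $\langle(z-\mu)^2w\rangle=q_0\omega-s\langle(z-\mu)^3\rangle\le q_0\omega$. Apply the Cauchy–Schwarz inequality, which is strict because $w$ has no atoms, and then (11):
$$
\Big\langle\frac{(z-\mu)^2}w\Big\rangle>\frac{\omega^2}{\langle(z-\mu)^2w\rangle}\ge\frac\omega{q_0}\ge\frac{k+1}{m-1}\,\omega .
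$$
By (13), $\kappa''>0$. So $\kappa$ attains its maximum at an endpoint, which proves the lemma for $r\le r_0$.

**Step 3: The range $r>r_0$.** We first show that at $r=r_0$ the maximum on every edge is at $s=1$. Step 2 gives this when $q_0\le0$. When $q_0>0$, the weight defining $\langle\cdot\rangle$ is constant at $s=0$, so there
$$
\langle z\rangle=\frac{1-q_0}{n+1}=\frac{1+\rho n}{(n+1)(k+1)}<\frac\rho{k+1}=\mu .
$$
By (12), $\kappa'(0)>0$. The maximum is not at $s=0$, so it is at $s=1$. Consequently $K_{r_0}(v)\le K_{r_0}(1,\dots,1)=r_0^k$ for all $v$.

Now let $r>r_0$. The vector $(D_1,\dots,D_k)$ is uniform on the simplex $\{y\ge0:\sum_iy_i\le1\}$. Scaling by $r_0/r$ maps the part of this simplex where $v\cdot y\le r\,u(v)$ into the part where $v\cdot y\le r_0u(v)$. Comparing volumes gives
$$
K_r(v)\le(r/r_0)^kK_{r_0}(v)\le r^k=K_r(1,\dots,1).\qquad∎
$$

## Appendix C. Proofs of the Propositions

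Put $p=\bar f(\mathbf x)$. Under (4), let $\ell=\nabla\bar f(\mathbf x)\cdot(X-\mathbf x)$. Taylor's theorem gives
$$
F(X)-p\le\ell+|F(X)-\bar f(X)|+L\sigma^2/2. \tag{14}
$$

**Proof of Proposition 1.** Let $e$ be a unit vector and $s>0$. Expanding $\bar f(\mathbf x+se)-\bar f(\mathbf x-se)$ and using $0\le\bar f\le1$ gives $2s\,|\nabla\bar f(\mathbf x)\cdot e|\le1+Ls^2$. Optimizing over $s$ yields Landau's inequality $\|\nabla\bar f(\mathbf x)\|\le\sqrt L$.

By rotation invariance, $\mathbb E\ell=0$ and $\mathbb E\ell^2\le L\sigma^2/d$. Hence $\mathbb E\ell_+=\frac12\mathbb E|\ell|\le\frac\sigma2\sqrt{L/d}$. Taking positive parts and expectations in (14) gives the stated $\beta$. The final inequality is AM–GM. ∎

**Proof of Proposition 2.** Condition on $F$ and put $a=F(\mathbf x)-p$. By (1), we may assume $a>\epsilon$. Let $\pi$ denote projection onto $[-a,a]$, and put $W_i=\pi(F(X_i)-p)$.

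The map $\pi$ is odd, nondecreasing and 1-Lipschitz. Symmetry gives $\mathbb E\pi(\ell)=0$, so (14) implies $\mathbb EW_i\le\alpha+L\sigma^2/2\le\epsilon/2$. By (1),
$$
S-p=-a+\frac2k\sum_i\min\{F(X_i)-p,\,a\}\le-a+\frac2k\sum_iW_i .
$$
Failure thus forces the average of the $W_i$ to exceed its mean by more than $a/2$. Hoeffding's inequality bounds this probability by $\exp\big(-2k(a/2)^2/(2a)^2\big)=e^{-k/8}$. ∎

**Proof of Proposition 3.** (a) Let $\bar f\equiv1/2$ and $a=2k\epsilon/(1-\lambda)\le1/2$. Take $F=\frac12+a\mathbf 1_M$, now with $\mathbf x\notin M$ and $\nu(M)=\beta/a=r(1-\lambda)/(2k)$. Assumption 2 holds. If any sample falls in $M$, then $S^\lambda-\frac12\ge(1-\lambda)a/k=2\epsilon$. This happens with probability $1-(1-\nu(M))^k\ge1-e^{-r(1-\lambda)/2}$.

(b) Use (6) with $\epsilon<a\le1/2$. With probability $(\beta/a)^k$ all answers equal $\frac12+a$, and any constant-preserving score fails. Let $a\downarrow\epsilon$. If $1+\lambda\ge k$, then (3) contains only the term $j=0$, so $\Psi_{k,\lambda}(r)=r^k$. ∎
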